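\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{defin}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}

\title{A Short Proof of the Secure Capacity Region for Single-Source Multiple Unicast Traffic over Unit-Capacity Acyclic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers a source that sends independent messages to $m$ destinations over a noiseless acyclic network with unit capacity edges. Only the source has randomness, and the messages must be kept perfectly secret from a passive adversary who observes any $k$ edges. Agarwal, Cardone and Fragouli gave a cut-set outer bound for this problem and proved that it is tight for $m=2$. Their proof rests on a graph decomposition, two multicast coding theorems and a case analysis. Here their theorem is proved from elementary linear algebra. Coding and decoding vectors are chosen greedily by one rule, the source sends a random solution of the decoding equations, and a count of the edges in one cut gives both decodability and secrecy. The argument does not depend on the number of destinations, and so it shows that the outer bound is the secure capacity region for every $m$.
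\end{abstract}

\section{Introduction}

In secure network coding~\cite{CY}, a source communicates over a network in which an unknown set of $k$ edges is wiretapped. When the edges have unit capacity, only the source has randomness, and all destinations request the same message, secrecy lowers the capacity from the smallest min-cut $M$ to $\max\{M-k,0\}$.

Agarwal, Cardone and Fragouli~\cite{ACF} studied the same model when each destination requests its own message. They showed that the total rate to a set of destinations with min-cut $M$ is at most $\max\{M-k,0\}$. Their main theorem~\cite[Theorem~2]{ACF} states that, on every acyclic network with two destinations, these inequalities describe the secure capacity region. Our goal is a short and self-contained proof of this theorem. The proof we give applies unchanged to any number of destinations.

\subsection{Related Work}

The two-destination theorem first appeared in~\cite{ACF17}. Its proof in~\cite{ACF} splits the graph into two private parts and one shared part, using a result of Ramamoorthy and Wesel~\cite{RW}. Graphs with such a splitting are called separable, and with three destinations there are graphs that are not~\cite{ACF}. For combination networks with more destinations,~\cite{ACF} reports numerical evidence that the outer bound is tight. In~\cite{ACFsep}, the same authors proved tightness for separable networks when $k=1$, when $m=3$, or when an overlap condition holds. We know of no earlier proof of the two-destination theorem that avoids separability, and of no earlier proof of tightness for arbitrary acyclic networks and arbitrary $m$.

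The ingredients of our scheme are classical. The greedy rule for the coding vectors is that of the \emph{generic} linear codes of Li, Yeung and Cai~\cite{LYC}. In such codes, the rank of a set of edges is known to be determined by its min-cut (see~\cite[Ch.~19]{Yeung} and~\cite{GF}), and the count in our Lemma~\ref{lem:key} is a direct proof of the consequence of this fact that we need. Sending a random element of a coset is due to Ozarow and Wyner~\cite{OW}. It was applied to multicast networks, together with a rank condition for secrecy, by El Rouayheb and Soljanin~\cite{ES}. Joining the destinations to an auxiliary sink is the usual device when there is no adversary, as in~\cite[Appendix~D]{ACF}. Finally, the idea of fixing the decoders and letting the source solve for its input appears in broadcast relay networks~\cite{KRV}, in the scheme for combination networks of~\cite[Section~V]{ACF}, and in multi-user secret sharing~\cite{KMM}. None of these results is assumed below.

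\subsection{Contributions}

All results concern the model of~\cite{ACF}: a single source, a noiseless acyclic network with unit capacity edges, randomness only at the source, and an external adversary on any $k$ edges.
\begin{enumerate}
\item We prove the two-destination theorem of~\cite{ACF} in full, for every topology, every $k$ and every alphabet $\F_q$. The proof uses no graph decomposition, no multicast theorem and no max-flow min-cut theorem. What shortens it is the order of the choices: the decoding vectors are picked by the same rule as the coding vectors, and the key space is then \emph{defined} as their common kernel.
\item By the same proof, we show that the outer bound of~\cite{ACF} is tight for every number of destinations, whether or not the network is separable.
\end{enumerate}

\subsection{Paper Organization}

Section~\ref{sec:setup} recalls the model and Section~\ref{sec:outer} the outer bound. Section~\ref{sec:scheme} states and proves the capacity theorem. Section~\ref{sec:comparison} compares the proof with the original one.

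\section{Setup and problem formulation}
\label{sec:setup}

We write $[m]=\{1,\dots,m\}$ and $[x]^+=\max\{x,0\}$. For $\cA\subseteq[m]$ we put $R_\cA=\sum_{i\in\cA}R_i$, and likewise $r_\cA=\sum_{i\in\cA}r_i$. A random variable with a set as subscript stands for the corresponding tuple. Entropies are in base $q$.

The network is a finite directed acyclic graph $\cG=(\mathcal{V},\cE)$, possibly with parallel edges. In each use, every edge delivers one symbol of $\F_q$ without noise. An edge $e$ starts at the node $\tail(e)$, and $\cI(v)$ is the set of edges that end at $v$. No edge enters the source $S$, and none leaves the destinations $D_1,\dots,D_m$. The source holds independent messages $W_1,\dots,W_m$ and unlimited private randomness $\Theta$, independent of the messages. All other nodes are deterministic. The $n$ symbols carried by $e$ in $n$ uses are denoted by $X_e^n$. The adversary, Eve, observes $X^n_\cZ$ for a set $\cZ$ of at most $k$ edges, which the code designer does not know.

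\begin{defin}[Secure Capacity Region]
A tuple $(R_1,\dots,R_m)$ is securely achievable if, for some $n$ and some messages with $H(W_i)=nR_i$, there is a code such that:
\begin{itemize}
\item $X_e^n$ is a function of $(W_{[m]},\Theta)$ if $\tail(e)=S$, and of $X^n_{\cI(\tail(e))}$ otherwise;
\item $H(W_i\mid X^n_{\cI(D_i)})=0$ for all $i\in[m]$ (zero-error decoding);
\item $I(W_{[m]};X^n_\cZ)=0$ for all $\cZ\subseteq\cE$ with $|\cZ|\le k$ (perfect secrecy).
\end{itemize}
The closure of the set of these tuples is the \textbf{secure capacity region}.
\end{defin}

\begin{defin}[Min-cut]
For $\cA\subseteq[m]$, a \textbf{cut} for $\cA$ is a set of edges that meets every directed path from $S$ to $\{D_i:i\in\cA\}$. The smallest size of such a cut is denoted by $M_\cA$.
\end{defin}

\section{Outer bound}
\label{sec:outer}

The following bound is~\cite[Theorem~1]{ACF}. We include its standard proof to keep the paper self-contained.

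\begin{thm}
\label{thm:outer}
Every tuple in the secure capacity region satisfies
\begin{align}
\label{eq:region}
R_\cA\le[M_\cA-k]^+,\qquad\forall\cA\subseteq[m].
\end{align}
\end{thm}

\begin{proof}
Take a cut $\cC$ for $\cA$ of size $M_\cA$, and a set $\cZ\subseteq\cC$ of $\min\{k,M_\cA\}$ edges. Consider the nodes that cannot be reached from $S$ once $\cC$ is deleted. They are deterministic, and every edge that enters one of them either lies in $\cC$ or leaves another one. By induction in topological order, all that they receive is a function of $X^n_\cC$. They include $D_i$ for all $i\in\cA$, so $W_\cA$ is a function of $X^n_\cC$. Hence
\begin{align*}
nR_\cA=H(W_\cA)\stackrel{\rm(a)}{=}H(W_\cA\mid X^n_\cZ)\le H(X^n_\cC\mid X^n_\cZ)\stackrel{\rm(b)}{\le}n|\cC\setminus\cZ|=n[M_\cA-k]^+,
\end{align*}
where (a) uses secrecy and (b) uses the unit capacities. The inequalities pass to the closure.
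\end{proof}

\section{Capacity achieving scheme for any number of destinations}
\label{sec:scheme}

We now show that nothing beyond~\eqref{eq:region} is required.

\begin{thm}
\label{thm:main}
For every network as in Section~\ref{sec:setup}, every $m\ge1$ and every $k\ge0$, the secure capacity region is the set of non-negative tuples that satisfy~\eqref{eq:region}. In particular, for $m=2$ it is given by
\begin{align*}
R_1\le[M_{\{1\}}-k]^+,\qquad R_2\le[M_{\{2\}}-k]^+,\qquad R_1+R_2\le[M_{\{1,2\}}-k]^+.
\end{align*}
\end{thm}

We first treat integer rates over a large field. The theorem then follows by grouping network uses into blocks.

\subsection{Secure Transmission Scheme}

\begin{prop}
\label{prop:scheme}
Let $r_1,\dots,r_m$ be non-negative integers with sum $r$, such that
\begin{align}
\label{eq:hyp}
r_\cA+k\le M_\cA\qquad\text{whenever } r_\cA>0.
\end{align}
Suppose that each edge carries one symbol of a finite field $\F$ with $|\F|\ge2^{|\cE|+r}$. Then messages $W_i\in\F^{r_i}$, $i\in[m]$, can be delivered with zero error and with perfect secrecy against any $k$ edges.
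\end{prop}

To build the code, add a node $T$ and, for each $i$, add $r_i$ edges from $D_i$ to $T$. We call these $r$ edges \emph{decoding edges}. They stand for the symbols that the destinations output, and Eve cannot observe them. List the edges of $\cE$ in a topological order of their tails, and list the decoding edges after them.

Going through the list, we assign a row vector $g_e\in\F^{r+k}$ to each edge $e$. For a set of edges $\cB$, let $\spn{\cB}$ be the span of their vectors. Put $U_S=\F^{r+k}$, and $U_v=\spn{\cI(v)}$ for $v\ne S$. We choose $g_e\in U_{\tail(e)}$ so that, for every set $\cB$ of edges listed before $e$,
\begin{align}
\label{eq:rule}
g_e\in\spn{\cB}\quad\text{only if}\quad U_{\tail(e)}\subseteq\spn{\cB}.
\end{align}
Such a choice exists. There are fewer than $|\F|$ sets $\cB$, and a subspace that does not contain $U_{\tail(e)}$ contains at most a fraction $1/|\F|$ of its vectors.

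The next lemma gives both decodability and secrecy.

\begin{lem}
\label{lem:key}
Assume~\eqref{eq:hyp}, and let $\cZ\subseteq\cE$ with $|\cZ|\le k$. If a linear combination of the vectors of the $r$ decoding edges lies in $\spn{\cZ}$, then all its coefficients are zero.
\end{lem}

\begin{proof}
Suppose not. Let $d$ be the last decoding edge with a non-zero coefficient, and let $D_j$ be its tail. Then $g_d$ is spanned by the vectors of $\cZ$ and of the decoding edges before $d$. Therefore the space $L=\spn{\cZ\cup\cI(T)}$ satisfies
\begin{align*}
\dim L<r+k\qquad\text{and, by~\eqref{eq:rule},}\qquad U_{D_j}\subseteq L.
\end{align*}
Consider the set of nodes $\cN=\{v:U_v\subseteq L\}$. It contains $T$ and $D_j$, but not $S$. We count in two ways the set $\cC$ of edges that enter $\cN$ from outside.

If $e\in\cC$, then $g_e\in L$ because $e$ ends in $\cN$, and $U_{\tail(e)}\not\subseteq L$ because $e$ starts outside $\cN$. The earlier edges of $\cC$ span a subspace of $L$, so by~\eqref{eq:rule} their span does not contain $g_e$. The vectors of $\cC$ are thus linearly independent elements of $L$, and
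\begin{align*}
|\cC|\le\dim L<r+k.
\end{align*}

Now let $\cA=\{i:D_i\in\cN\}$, so that $r_\cA\ge r_j>0$. Since $S\notin\cN$, the set $\cC\cap\cE$ is a cut for $\cA$. In addition, $\cC$ contains the $r-r_\cA$ decoding edges of the destinations outside $\cN$. By~\eqref{eq:hyp},
\begin{align*}
|\cC|\ge M_\cA+r-r_\cA\ge r+k,
\end{align*}
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scheme}]
Stack the messages into a column $W\in\F^r$. Let $P$ be the $r\times(r+k)$ matrix whose rows are the vectors of the decoding edges, with the rows of $D_i$ in the positions of $W_i$. By Lemma~\ref{lem:key} with $\cZ=\emptyset$, the matrix $P$ has rank $r$.
\begin{itemize}
\item \textbf{Encoding.} The source draws a column $x\in\F^{r+k}$ uniformly among the solutions of $Px=W$. Each edge $e\in\cE$ carries $g_ex$. Its tail can compute this symbol because $g_e\in U_{\tail(e)}$.

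\item \textbf{Decoding.} For the same reason, $D_i$ can compute $g_dx$ for each of its decoding edges $d$. Since $Px=W$, these symbols form $W_i$.

\item \textbf{Security.} Fix $\cZ\subseteq\cE$ with $|\cZ|\le k$, and let $Y=\{y\in\F^{r+k}:g_ey=0\text{ for all }e\in\cZ\}$. The matrix $P$ maps $Y$ onto $\F^r$. Otherwise $\lambda P$ would vanish on $Y$ for some row vector $\lambda\ne0$, which means $\lambda P\in\spn{\cZ}$ and contradicts Lemma~\ref{lem:key}. So for each $w\in\F^r$ there is $y_w\in Y$ with $Py_w=w$. Given $W=w$, we have $x=y_w+u$ with $u$ uniform on $\ker P$, and Eve observes
\begin{align*}
(g_ex)_{e\in\cZ}=(g_eu)_{e\in\cZ}.
\end{align*}
The distribution of this tuple does not depend on $w$, which is perfect secrecy.\qedhere
\end{itemize}
\end{proof}

\subsection{Achieved Rate Region}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:outer}, only achievability remains. Let $(R_1,\dots,R_m)$ be non-negative and satisfy~\eqref{eq:region}. Fix an integer $t\ge1$ and put $r_i=\lfloor tR_i\rfloor$. If $r_\cA>0$, then $R_\cA>0$, so~\eqref{eq:region} gives $R_\cA\le M_\cA-k$ and hence $r_\cA+tk\le tM_\cA$.

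Replace each edge by $t$ parallel copies, which multiplies every min-cut by $t$. Apply Proposition~\ref{prop:scheme} to this graph, with $tk$ in place of $k$ and with $\F=\F_{q^\ell}$ for a large enough $\ell$. The resulting code runs on $\cG$ in $n=t\ell$ uses, each edge carrying the symbols of its $t$ copies. Observing $k$ edges of $\cG$ amounts to observing $tk$ copies, so the code is secure. With uniform messages its rates are $r_i\ell/n=r_i/t$, and these tend to $R_i$ as $t\to\infty$.
\end{proof}

As an illustration, take $k=1$ and the network with a relay $I$ and the five edges $S\to I$, $S\to D_1$, $S\to D_2$, $I\to D_1$ and $I\to D_2$. Here $M_{\{1\}}=M_{\{2\}}=2$ and $M_{\{1,2\}}=3$, so $r_1=r_2=1$ satisfies~\eqref{eq:hyp}. Rule~\eqref{eq:rule} holds if the three source edges, in this order, carry $x_1,x_2,x_3$, the relay forwards $x_1$, and the destinations output $x_1+x_2$ and $x_1+x_3$. A uniform solution of $Px=W$ is then
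\begin{align*}
(x_1,x_2,x_3)=(K,\;W_1-K,\;W_2-K),\qquad K\text{ uniform on }\F.
\end{align*}
Thus a common key travels on the shared edges and the encrypted messages on the private ones, although the construction made no such assignment.

\begin{rem}
The code of Proposition~\ref{prop:scheme} uses $\dim\ker P=k$ random symbols, whatever the number of destinations. It is decodable and secure for every joint distribution of the messages.
\end{rem}

\section{Comparison with the separation based scheme}
\label{sec:comparison}

The achievability proof in~\cite[Section~IV and Appendix~A]{ACF} begins by partitioning the graph into three parts, by means of the max-flow min-cut theorem and a path recoloring procedure. It then treats two cases, according to how $k$ compares with the min-cut of the shared part. One case invokes the multicast theorem~\cite{ACLY}, and the other the secure multicast theorem~\cite{CY}. Each needs a further encryption matrix, found by a determinant argument, and time-sharing completes the region. In Section~\ref{sec:scheme}, all of these steps are replaced by rule~\eqref{eq:rule} and the count in Lemma~\ref{lem:key}.

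The restriction to $m=2$ in that proof comes from the partition, whose purpose is to deliver the same $k$ keys to both destinations. As observed in~\cite[Section~V]{ACF}, a destination only has to cancel the keys. The scheme for combination networks given there fixes the key space first, and must then find enough independent decoding vectors that cancel it. This leads to the dimension of a sum of $m$ null spaces, which is the quantity analyzed case by case in~\cite{ACFsep}. When the key space is taken to be $\ker P$, the cancellation holds by definition and that computation disappears.

The earlier scheme has the practical merit of using plain routing outside the shared part, whereas ours may code at every node. We have not optimized the field size, and we do not claim that the construction runs in polynomial time. Also, while Theorem~\ref{thm:main} determines the secure capacity region of every combination network, it makes no statement on whether the particular Vandermonde scheme of~\cite[Section~V]{ACF} attains it.

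\end{document}
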